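\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Od}{O(d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Edge Updates by Reflection:\\
The Forced Form Needs No Invariant Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Turn a plane by some angle and then reverse every vector in it, or
reverse first and then turn: the result is the same. This observation
is enough to classify the ways a cycle of relations can update one of
its edges. Sarkar, Mukherjee and Sato~\cite{sms} showed that a
continuous gauge-equivariant update is $U=\Psi(H)\,T_{ij}$, where $H$
is the holonomy and $\Psi$ is a limit of sums $\sum_r c_r(H)H^r$ with
class functions as coefficients. Their proof rests on Procesi's
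classification of equivariant polynomial maps and on the
Stone--Weierstrass theorem. We give a complete proof, under a page
long, that uses neither. A reflection shows that $\Psi(H)$ is a scalar
on each eigenspace of $H$. Lagrange interpolation then gives the sum
\emph{exactly}, with $d$ terms, even for discontinuous updates. For
continuous updates, a finite weighted average gives uniform
approximation with continuous coefficients.
\end{abstract}

\section{Cycles, frames and the forced form}
\label{sec:setting}

An equivariant map can be studied as a whole, by approximating it with
polynomial maps and classifying those. It can also be studied one input
at a time, by asking which symmetries leave that input in place. For
the edge-level forced form~\cite[Theorem~1]{sms} the second route needs
only three facts: orthogonal matrices are diagonalizable over $\C$,
polynomials interpolate, and $\Od$ is compact.

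\textbf{Transports and updates.} Number the vertices of a cycle
$0,\ldots,m-1$ modulo $m$, with $i=0$ and $j=1$. The edge $(k-1,k)$ has
a transport $T_k\in\Od$, so $T_1=T_{ij}$, and the \emph{holonomy} at
$i$ is $H=T_1\cdots T_m$. An \emph{equivariant update} of $T_{ij}$ is a
map $U:\Od^m\to M_d(\R)$ such that
\begin{equation}\label{eq:gauge}
U(g_0T_1g_1^{-1},\,g_1T_2g_2^{-1},\ldots,g_{m-1}T_mg_0^{-1})
=g_0\,U(T_1,\ldots,T_m)\,g_1^{-1}
\end{equation}
for all changes of frame $g_0,\ldots,g_{m-1}\in\Od$. In~\cite{sms} the
values of $U$ are orthogonal; we allow any real matrices. A \emph{class
function} is a map $c:\Od\to\R$ with $c(gHg^{-1})=c(H)$ for all
$g,H\in\Od$, and $\norm{\cdot}$ is the operator norm.

\textbf{Prior work.} The only proof of the full statement that we know
is the one in~\cite{sms}. After gauge fixing, it approximates $\Psi$ by
polynomial maps using Stone--Weierstrass. These must be made
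equivariant, by a Haar average that is left implicit. They are then
classified by Procesi's theorem~\cite{procesi}, which in turn rests on
the first fundamental theorem of invariant theory for $\Od$. We keep
the gauge fixing, which is classical (see also~\cite{gao}), and replace
everything after it.

Our tools are also classical. Reflecting an eigenvector and then
interpolating is the textbook route to the Rivlin--Ericksen
representation of isotropic functions of a \emph{symmetric}
matrix~\cite{rivlin,serrin,gurtin}; see~\cite[Appendix~B]{semerjian}
for that case in any dimension. Stabilizers are used in the same way
for vector inputs in~\cite{villar} and for node messages
in~\cite{sms0}. Closest in setting, Boyda et
al.~\cite[Appendix~A]{boyda} use maximal tori to show that
conjugation-equivariant diffeomorphisms of unitary groups move only
eigenvalues. That $\Psi(H)$ lies in the algebra generated by $H$ can
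also be deduced from Klep and \v{S}penko~\cite[Lemma~4.5]{klep}, whose
proof uses the structure of real semisimple algebras and the double
centralizer theorem. Our weighted average is the partition-of-unity
argument of vector-valued approximation theory~\cite{prolla}. The
contribution here is to fit these ideas to the holonomy: we reflect the
real plane beneath a complex eigenvector, and we build the weights from
the approximation error, which is already a class function. The proof
assumes none of the cited results.

\section{Forced polynomials from one reflection}
\label{sec:forced}

The argument has a single principle: a change of frame that fixes the
input must fix the output. The two reductions below are proved in full,
and Appendix~\ref{app:proof} completes the proof.

\textbf{One cycle, one matrix.} Put $\Psi(H)=U(I,\ldots,I,H)$.
In~\eqref{eq:gauge} choose $g_0=I$ and $g_k=T_1\cdots T_k$ for
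$1\le k<m$. The arguments on the left become $(I,\ldots,I,H)$, so
$\Psi(H)=U(T_1,\ldots,T_m)\,T_1^{-1}$. Next apply~\eqref{eq:gauge} to
$(I,\ldots,I,H)$ with every $g_k$ equal to $g$. The two choices give
\begin{equation}\label{eq:psi}
U=\Psi(H)\,T_{ij},\qquad \Psi(gHg^{-1})=g\,\Psi(H)\,g^{-1}.
\end{equation}
By its definition, $\Psi$ is continuous if $U$ is, and
orthogonal-valued if $U$ is.

\textbf{Symmetries of the holonomy pass to the update.} When
$gHg^{-1}=H$, the second identity in~\eqref{eq:psi} says that
\begin{equation}\label{eq:commute}
\text{every $g\in\Od$ that commutes with $H$ commutes with $\Psi(H)$.}
\end{equation}
We use this for $g=H$, and for the reflections that negate an
$H$-invariant line or plane and fix its orthogonal complement.

\begin{theorem}[Exact forced form]
\label{thm:main}
Let $U$ be an equivariant update, in any dimension $d$ and from a cycle
of any length. Then~\eqref{eq:psi} holds, with $\Psi$ taking values in
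$\Od$ whenever $U$ does, and:
\begin{enumerate}
\item[(a)] there are class functions $c_0,\ldots,c_{d-1}$ such that
$\Psi(H)=\sum_{r=0}^{d-1}c_r(H)\,H^r$ for every $H\in\Od$;
\item[(b)] if $U$ is continuous, $\Psi$ is a uniform limit on $\Od$ of
sums of this form whose coefficients are continuous class functions.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof intuition.} An eigenvector $v$ of $H$ determines a
real invariant line or plane. Commuting with its reflection confines
$\Psi(H)v$ to the span of $v$ and $\bar v$, and commuting with $H$
separates the two when their eigenvalues differ. So $\Psi(H)$ is a
scalar on each eigenspace, and interpolating the scalars gives~(a). A
polynomial that matches $\Psi$ at one holonomy nearly matches it
nearby. Averaging finitely many of them, each weighted by how well it
matches, gives~(b).

\textbf{Instances.} For continuous orthogonal-valued $U$ we recover
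Theorem~1 of~\cite{sms}: from~(a) if its class functions are arbitrary,
and from~(b) if they are to be continuous. Part~(a) also covers
discontinuous rules, such as a hard threshold on $\tr H$. On a flat
cycle, $H=I$, it makes $\Psi(H)$ a scalar, so an orthogonal update can
only keep the edge or negate it.

\section{The closure: what the coefficients can be}
\label{sec:closure}

Three complements describe the limit in~(b) more closely. They are
proved in Appendix~\ref{app:extra} and play no part in the proof of
Theorem~\ref{thm:main}.

\textbf{Continuity is the reason for the limit.} Already for $d=2$,
there is a continuous orthogonal-valued equivariant $\Psi$ that equals
no finite sum $\sum_rc_r(H)H^r$ with bounded coefficients. So (a) and
(b) cannot be merged. The analogous loss of continuity for symmetric
matrices is known~\cite{man}.

\textbf{The approximants can be orthogonal.} The statement
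in~\cite{sms} intersects a closure with $\Od$. It remains true if the
intersection is taken first: when $\Psi$ is orthogonal-valued, the sums
in~(b) can be chosen orthogonal-valued too.

\textbf{The coefficients can be polynomials in Wilson loops.}
Alternatively, the coefficients in~(b) can be chosen to be polynomials
in $\tr H,\ldots,\tr H^d$, as on the route through Procesi's theorem.
This refinement alone uses Weierstrass approximation, and only for
scalar functions.

\section{Discussion}
\label{sec:disc}

The proof separates the algebra of the forced form from its analysis.
The algebra takes place at a single holonomy and needs no regularity.
It treats repeated eigenvalues and both components of $\Od$ alike, with
no passage through generic matrices. The analysis uses only compactness
and the invariance of the error.

The same division is useful for several cycles, a case outside the
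theorem. The weighted average applies unchanged to a continuous
equivariant $\Psi(H_1,\ldots,H_b)$, with linear combinations of words
in the $H_k^{\pm1}$ in place of polynomials. The eigenvector step does
not, since the holonomies need not share an eigenvector. There the
pointwise statement is the one supplied by~\cite[Lemma~4.5]{klep}. For
a single cycle, one reflection per eigenvector does that work.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Section~\ref{sec:forced} proved~\eqref{eq:psi} and~\eqref{eq:commute}.
Fix $H\in\Od$ and write $A=\Psi(H)$. By~\eqref{eq:commute}, $AH=HA$.

\paragraph{Reflect.}
Let $E_\lambda$ be the eigenspace of $H$ for the eigenvalue $\lambda$,
taken in $\R^d$ if $\lambda$ is real and in $\C^d$ otherwise. For
$0\ne v\in E_\lambda$, let $W\subseteq\R^d$ be the span of
$\operatorname{Re}v$ and $\operatorname{Im}v$. Then $H$ preserves $W$
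and, being orthogonal, also $W^\perp$. So the reflection $g$ equal to
$-I$ on $W$ and $I$ on $W^\perp$ commutes with $H$, and
by~\eqref{eq:commute} with $A$. Hence $A$ preserves the complex
$(-1)$-eigenspace of $g$, which is spanned by $v$ and $\bar v$:
\[
Av=av+b\bar v .
\]
If $\lambda$ is real, then $\bar v=v$. Otherwise
$0=A(H-\lambda I)v=(H-\lambda I)Av=b(\bar\lambda-\lambda)\bar v$, so
$b=0$. In both cases $Av$ is a multiple of $v$. The multiplier is the
same throughout $E_\lambda$: for independent $v,w\in E_\lambda$,
compare coefficients in $A(v+w)=Av+Aw$. Call it $a_\lambda$.

\paragraph{Interpolate.}
The spaces $E_\lambda$ span $\C^d$ over $\C$, so a complex polynomial
$p$ satisfies $p(H)=A$ exactly when $p(\lambda)=a_\lambda$ at each of
the $s\le d$ distinct eigenvalues. By Lagrange interpolation there is a
unique such polynomial $p_H$ of degree less than $s$. Since $H$ and $A$
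are real, conjugating its coefficients gives another solution, so $p_H$
is real. For any $g\in\Od$, the matrix $gHg^{-1}$ has the same $s$, and
$p_H(gHg^{-1})=gAg^{-1}=\Psi(gHg^{-1})$. Uniqueness gives
$p_{gHg^{-1}}=p_H$. The coefficients of $p_H$ are therefore class
functions of $H$, which proves~(a).

\paragraph{Average.}
Let $\Psi$ be continuous and $\varepsilon>0$. For each fixed real
polynomial $p$ of degree less than $d$, set
\[
w_p(H)=\max\bigl\{0,\ \varepsilon-\norm{\Psi(H)-p(H)}\bigr\}.
\]
This is a continuous class function, because $\Psi$ and $p$ both
respect orthogonal conjugation and the norm is unchanged by it. The
open sets $\{w_p>0\}$ cover $\Od$, since $w_{p_H}(H)=\varepsilon$. By
compactness, those with $p$ in some finite set $P$ already cover it.
Define
\[
F(H)=\frac{\sum_{p\in P}w_p(H)\,p(H)}{\sum_{p\in P}w_p(H)} .
\]
Collecting powers writes $F(H)$ as a combination of
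$I,H,\ldots,H^{d-1}$ whose coefficients are continuous class functions.
Every $p(H)$ with positive weight lies within $\varepsilon$ of
$\Psi(H)$, so their average $F(H)$ does too. This proves~(b).\qed

\section{The planar example, orthogonal approximants, and trace
coefficients}
\label{app:extra}

\paragraph{Planar example.}
Let $R(\theta)\in O(2)$ be rotation by $\theta$. Set
$\Psi(R(\theta))=R(\sqrt[3]{\sin\theta})$, and $\Psi(H)=I$ when
$\det H=-1$. This map is continuous. It is equivariant because
conjugation by $g$ sends $R(\theta)$ to $R(\theta\det g)$ and
$\sqrt[3]{\sin\theta}$ is odd. If $\Psi$ were a finite sum
$\sum_rc_r(H)H^r$ with bounded $c_r$, its lower-left entry would give
\[
\sin\sqrt[3]{\sin\theta}=\sum_rc_r(R(\theta))\sin r\theta=O(|\theta|),
\]
which fails as $\theta\to0$.

\paragraph{Orthogonal approximants.}
Let $\Psi$ be continuous and orthogonal-valued, and take $F$ from
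Appendix~\ref{app:proof} with $\varepsilon<1$. The singular values of
$F(H)$ lie within $\varepsilon$ of $1$. So the polar factor
$Q=F(F^\top F)^{-1/2}$ is orthogonal, within $\varepsilon$ of $F$, and
within $2\varepsilon$ of $\Psi$. To see that $Q$ has the required form,
use the standard integral (cf.~\cite{higham})
\[
Q=\frac2\pi\int_0^{\pi/2}F\,S_t^{-1}\,dt,\qquad
S_t=(\sin^2t)\,I+(\cos^2t)\,F^\top F .
\]
It follows by diagonalizing $F^\top F$, since
$\int_0^{\pi/2}(\sin^2t+\sigma^2\cos^2t)^{-1}dt=\pi/(2\sigma)$ for
$\sigma>0$. Each $S_t$ is positive definite and equivariant in $H$, and
$F^\top$ is obtained from $F$ by replacing each $H^r$ with $H^{-r}$. By
Cayley--Hamilton, any integer power of an invertible matrix $M$ is a
combination of $I,\ldots,M^{d-1}$ with coefficients that are continuous
conjugation-invariant functions of $M$. Apply this first to $M=S_t$ and
then to $M=H$. The result is $FS_t^{-1}=\sum_{r=0}^{d-1}b_r(t,H)H^r$,
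where each $b_r$ is continuous on $[0,\pi/2]\times\Od$ and a class
function of $H$. Integrating in $t$ gives continuous class functions as
coefficients of $Q$.

\paragraph{Trace coefficients.}
The vector $\tau(H)=(\tr H,\ldots,\tr H^d)$ determines the eigenvalues
of $H$ with multiplicity, by Newton's identities. By the real normal
form it therefore determines the conjugacy class of $H$ in $\Od$. So a
continuous class function is $f\circ\tau$ for some $f$ on the compact
set $\tau(\Od)\subset\R^d$. The function $f$ is continuous, because a
continuous surjection between compact Hausdorff spaces is a quotient
map. By Weierstrass's theorem, each coefficient of $F$ is then
uniformly within $\varepsilon/d$ of a polynomial in $\tau(H)$. Since
$\norm{H^r}=1$, substituting these polynomials moves $F$ by at most
$\varepsilon$.

\end{document}
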